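# HOW FAR WEAK CONVERGENCE OF ISHIKAWA ITERATES EXTENDS TO NONCONVEX SETS IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (2000) studied weak convergence of Ishikawa iterates of $\lambda$-firmly nonexpansive mappings on finite unions of closed convex sets. For Fréchet differentiable norms, his theorem assumes a common fixed point, demiclosedness, and invariance of the domain under the iteration. We keep these assumptions and enlarge the class of domains in $L^p[0,1]$, $1<p<\infty$. The theorem extends to arbitrary sets if and only if $p\le4$. It extends to countable unions of closed convex sets if and only if $p\le 4$ or $p$ is an even integer. The counterexamples have weakly compact domains.

*Keywords and phrases.* $\lambda$-firmly nonexpansive mapping, Ishikawa iteration, nonconvex set, demiclosedness, weak convergence.

*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 46B20, 47J26.

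## 1. Introduction

Let $C$ be a nonempty subset of a real Banach space $E$ and let $0<\lambda<1$. A mapping $T:C\to C$ is *$\lambda$-firmly nonexpansive* if
$$\|Tx-Ty\|\le\|(1-\lambda)(x-y)+\lambda(Tx-Ty)\|\qquad\forall x,y\in C.\tag{1.1}$$
Such a mapping is nonexpansive. It is *firmly nonexpansive* [2] if (1.1) holds for every $\lambda\in(0,1)$. For $T,S:C\to C$ and $x_1\in C$, consider the scheme of Das and Debata [3],
$$x_{n+1}=\alpha_nTy_n+(1-\alpha_n)Sx_n,\qquad y_n=\beta_nTx_n+(1-\beta_n)x_n.\tag{1.2}$$
The choice $S=I$ gives Ishikawa's iteration [12]. We shall use the following hypotheses.

- **(H1)** $T$ and $S$ have a common fixed point.
- **(H2)** $\alpha T(\beta Tx+(1-\beta)x)+(1-\alpha)Sx$ is defined and lies in $C$ for all $x\in C$ and $\alpha,\beta\in(0,1)$.
- **(H3)** $\alpha_n,\beta_n\in[a,b]$ for some $0<a\le b<1$.
- **(H4)** $I-T$ and $I-S$ are demiclosed at zero.

Suppose that $E$ is uniformly convex with a Fréchet differentiable norm. For closed convex $C$, weak convergence was proved by Reich [16] for Mann's iteration, by Tan and Xu [21] for Ishikawa's, and by Takahashi and Tamura [20] for (1.2). In theorems of this kind, differentiability can be weakened to the Kadec–Klee property of $E^*$ [9]. Without convexity of $C$, weak convergence theorems are known in Hilbert spaces [4] and under Opial's condition [8].

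Smarzewski [19] found fixed points of $\lambda$-firmly nonexpansive mappings on finite unions of bounded closed convex sets in uniformly convex spaces; see [5, 13] for extensions. Kim [14] treated (1.2) on finite unions of closed convex sets. His Theorem 3.4 concerns Opial's condition. His Theorem 3.5 asserts weak convergence under (H1)–(H4) when the norm is uniformly convex and Fréchet differentiable. Under (H1)–(H4), the argument from Opial's condition works on any domain, so it is natural to ask whether Theorem 3.5 does too. The basic test spaces are $L^p=L^p[0,1]$, which fail Opial's condition for $p\neq2$.

In this paper, we first prove weak convergence under (H1)–(H4) on every subset of $L^p$ when $1<p\le4$, and on every countable union of convex sets when $p$ is even. Nonexpansiveness suffices for both results. Next, for every $p>4$, we construct a firmly nonexpansive mapping on a weakly compact subset of $L^p$ which satisfies Kim's other hypotheses, but whose Ishikawa iterates fail to converge weakly from every point that is not fixed. When $p$ is not an even integer, the domain is a countable union of closed convex sets. Thus "finite" cannot be replaced by "countable" in $L^5$. It can in $L^6$, although arbitrary weakly compact sets cannot be allowed there.

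The device of following a curve in very small steps appears in examples of weak but not strong convergence in Hilbert space [1, 10, 11]. Our choice of step length adapts an idea of Durand-Cartagena and Lemenant [6], who slow down a strongly self-contracted curve in $\mathbb R^n$ until it becomes a convex gradient flow. The exceptional role of even exponents is familiar from the equimeasurability theorem; see [17].

## 2. Preliminaries

We write $F(T)$ for the fixed point set of $T$ and $\rightharpoonup$ for weak convergence. The mapping $I-T$ is *demiclosed at zero* if $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $u\in F(T)$. In particular, such a limit must lie in $C$, which is automatic for weakly closed $C$.

For $0\ne x\in L^p$, let $j(x)=|x|^{p-2}x/\|x\|^{p-1}$. This functional has norm one, satisfies $\langle x,j(x)\rangle=\|x\|$, and is the derivative of the norm at $x$. For $p\ge2$, Hölder's inequality shows that $j$ is Lipschitz on the unit sphere. Hence there is a constant $L$ with
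$$\|j(x)-j(e)\|\le L\|x-e\|\qquad(x\neq0,\ \|e\|=1).\tag{2.1}$$

We use the Banach–Saks theorem in $L^p\times L^p$: every weakly convergent sequence has a subsequence whose arithmetic means converge in norm. We also need the following inequality.

**Lemma 2.1** (see [22]). *Let $E$ be uniformly convex and let $r>0$. There is a continuous strictly increasing function $g$, with $g(0)=0$, such that*
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)g(\|x-y\|)$$
*whenever $\|x\|,\|y\|\le r$ and $t\in[0,1]$.*

For finitely supported signed measures $\mu,\nu$ on $L^p$, put
$$Q(\mu,\nu)=\iint\|x-y\|^p\,d\mu(x)\,d\nu(y).$$
The next lemma is the integrated form of classical facts about the kernel $|s-t|^p$; see [15, 18].

**Lemma 2.2.** *Let $\nu=\sum_kc_k\delta_{z_k}$ be a finite sum with $z_k\in L^p$ and $\sum_kc_k=0$.*

(i) *If $1<p<2$, then, for a constant $\kappa_p>0$,*
$$Q(\nu,\nu)=-\kappa_p\int_0^\infty\Big\|\sum_kc_ke^{i\xi z_k}\Big\|_2^2\,\frac{d\xi}{\xi^{1+p}}.$$

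(ii) *If $2\le p\le4$ and $\sum_kc_kz_k=0$, then $Q(\nu,\nu)\ge0$.*

**Proof.** It is enough to treat real numbers $z_k$ and then integrate over $[0,1]$. By scaling, there are constants $\kappa_p>0$ with
$$|t|^p=\kappa_p\int_0^\infty(1-\cos\xi t)\frac{d\xi}{\xi^{1+p}}\qquad(1<p<2),$$
$$|t|^p=\kappa_p\int_0^\infty\Big(\cos\xi t-1+\frac{\xi^2t^2}2\Big)\frac{d\xi}{\xi^{1+p}}\qquad(2<p<4).$$
Put $t=z_k-z_l$, multiply by $c_kc_l$, and sum. The constant terms cancel, and in case (ii) so do the quadratic terms. The cosines sum to $|\sum_kc_ke^{i\xi z_k}|^2$. The scalar inequality for $p=2,4$ follows by continuity in $p$. ∎

## 3. Convergence theorems

Parts (i) and (ii) of the next lemma are as in [14, Lemma 3.2]. We include the proof because our domain is arbitrary.

**Lemma 3.1.** *Let $C$ be a subset of a uniformly convex Banach space, let $T,S:C\to C$ be nonexpansive, and assume (H1)–(H3). Then the iterates (1.2) have the following properties.*

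(i) *$\|x_n-w\|$ is nonincreasing for every $w\in F(T)\cap F(S)$.*

(ii) *$x_n-Tx_n$, $x_n-Sx_n$, $x_n-y_n$ and $x_{n+1}-x_n$ tend to zero.*

(iii) *For every subsequence $\{u_k\}$ of $\{x_n\}$, the numbers $\limsup_k\|x_n-u_k\|$ are nonincreasing in $n$.*

**Proof.** Part (i) follows from the triangle inequality. Two applications of Lemma 2.1 give
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-\alpha_n\beta_n(1-\beta_n)g(\|Tx_n-x_n\|)-\alpha_n(1-\alpha_n)g(\|Ty_n-Sx_n\|).$$
Thus $Tx_n-x_n\to0$ and $Ty_n-Sx_n\to0$. Since $\|Ty_n-Tx_n\|\le\|y_n-x_n\|\le\|Tx_n-x_n\|$, we obtain (ii).

The function $f(y)=\limsup_k\|y-u_k\|$ is convex on the whole space. By (ii), $f(Ty)\le f(y)$ and $f(Sy)\le f(y)$ for $y\in C$. Hence $f(y_n)\le f(x_n)$ and $f(x_{n+1})\le f(x_n)$. ∎

**Theorem 3.2.** *Let $1<p\le4$, let $C$ be any subset of $L^p$, and let $T,S:C\to C$ be nonexpansive. Under (H1)–(H4), $\{x_n\}$ and $\{y_n\}$ converge weakly to the same common fixed point.*

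**Proof.** By Lemma 3.1 and (H4), $\{x_n\}$ is bounded, $x_n-y_n\to0$, and every weak cluster point is a common fixed point. Let $u_k\rightharpoonup u$ and $v_k\rightharpoonup v$ be subsequences of $\{x_n\}$. We must show that $u=v$.

By diagonalization, we may assume that $\lim_l\|x_n-u_l\|$ and $\lim_l\|x_n-v_l\|$ exist for every $n$. Both converge as $n\to\infty$, by Lemma 3.1(iii). For $\nu_k=\delta_{u_k}-\delta_{v_k}$, it follows that
$$\lim_k\lim_lQ(\nu_k,\nu_l)=0.$$
Pass to a subsequence for which $|Q(\nu_k,\nu_l)|\le1/k$ whenever $k<l$. Further subsequences inherit this property. So we may also assume that the arithmetic means $\bar u_N$ and $\bar v_N$ converge in norm to $u$ and $v$. The numbers $Q(\nu_k,\nu_k)$ are bounded, and therefore $\mu_N=N^{-1}\sum_{k\le N}\nu_k$ satisfies
$$Q(\mu_N,\mu_N)\to0.\tag{3.1}$$

Suppose that $2\le p\le4$, and put $\sigma_N=\delta_{\bar u_N}-\delta_{\bar v_N}$. Since $u$ and $v$ are common fixed points, Lemma 3.1(i) gives $Q(\nu_k,\delta_u)\to0$ and $Q(\nu_k,\delta_v)\to0$. As $\|\cdot\|^p$ is Lipschitz on bounded sets, $Q(\mu_N,\sigma_N)\to0$. Lemma 2.2(ii) applies to $\mu_N-\sigma_N$ and yields
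$$0\le Q(\mu_N-\sigma_N,\mu_N-\sigma_N)\longrightarrow-2\|u-v\|^p.$$
Hence $u=v$.

Suppose that $1<p<2$, and put $f_N(\xi)=N^{-1}\sum_{k\le N}(\sin\xi u_k-\sin\xi v_k)$. By (3.1), Lemma 2.2(i) and Fatou's lemma, $\liminf_N\|f_N(\xi)\|_2=0$ for almost every $\xi>0$. Since $|t-\sin t|\le2|t|^p$,
$$\|\bar u_N-\bar v_N\|_1\le\xi^{-1}\|f_N(\xi)\|_2+4\xi^{p-1}\sup_n\|x_n\|^p.$$
Take the lower limit in $N$, and then let $\xi\to0$ through these values. Again $u=v$. ∎

**Theorem 3.3.** *Let $p$ be an even integer, let $C\subset L^p$ be a countable union of convex sets, and let $T,S:C\to C$ be nonexpansive. Under (H1)–(H4), the conclusion of Theorem 3.2 holds.*

**Proof.** Suppose that $\{x_n\}$ has two weak cluster points, and separate them by a functional $f$. Since $f(x_{n+1})-f(x_n)\to0$, every value between their images is a cluster value of $f(x_n)$. By reflexivity, it is the value of $f$ at a weak cluster point of $\{x_n\}$. So there are uncountably many weak cluster points, and all lie in $F(T)\cap F(S)$.

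Two distinct ones, $u$ and $v$, lie in the same convex piece of $C$. For $z\in[u,v]$ we have $\|Tz-u\|\le\|z-u\|$ and $\|Tz-v\|\le\|z-v\|$. Strict convexity gives $Tz=z$, and likewise $Sz=z$. By Lemma 3.1(i), the polynomials
$$P_n(\theta)=\int_0^1\big(x_n-u-\theta(v-u)\big)^p$$
converge at every $\theta\in[0,1]$. They have degree $p$, so their coefficients converge. But the coefficient of $\theta^{p-1}$ is $-p\int(x_n-u)(v-u)^{p-1}$, which has the distinct cluster values $0$ and $-p\|v-u\|^p$. This is a contradiction. ∎

## 4. Nonconvergence theorems

We now show that both ranges of $p$ are exact. For a bounded curve $\gamma:[0,\infty)\to L^p$, let $W(\gamma)$ be the set of weak limits of sequences $\gamma(t_n)$ with $t_n\to\infty$. We call $\gamma$ *contracting toward a set $F$* if $\gamma$ is injective, is of class $C^2$, avoids $F$, and satisfies, for every $s_0>0$,
$$\inf\big\{\langle\gamma'(s),j(z-\gamma(s))\rangle:\ 0\le s\le s_0,\ z\in F\cup\gamma((s,\infty))\big\}>0.\tag{4.1}$$
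Such a curve moves closer to every point of $F$ and to every later point of itself. The first lemma turns it into a mapping.

**Lemma 4.1.** *Let $2\le p<\infty$. Let $\gamma$ be a bounded curve in $L^p$, contracting toward a compact set $F\supset W(\gamma)$, and suppose that $W(\gamma)$ has more than one point. Then there are nonempty bounded closed convex sets $C_1,C_2,\dots$, disjoint from $F$, and a firmly nonexpansive self-mapping $T$ of $C=F\cup\bigcup_kC_k$ such that:*

(i) *$C$ is weakly compact, $F(T)=F$, and $I-T$ is demiclosed at zero;*

(ii) *(H2) holds with $S=I$, even for $\alpha,\beta\in[0,1]$;*

(iii) *if $S=I$, $x_1\in C\setminus F$, $\alpha_n,\beta_n\in[0,1]$ and $\sum\alpha_n=\infty$, then the set of weak cluster points of $\{x_n\}$ is $W(\gamma)$.*

**Proof.** By (4.1), $\gamma'$ never vanishes. The length of $\gamma$ is infinite, since $\gamma$ does not converge. Parametrize it by arc length. This preserves (4.1), and it preserves the class $C^2$ because the norm is $C^1$ away from zero. Put $\psi_s=j(\gamma'(s))$.

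*Step 1: the step length.* Choose a positive nonincreasing $C^1$ function $c\le1$ such that the pairing in (4.1) is at least $2c(s)$. By (2.1), there is a continuous nondecreasing function $\Lambda\ge1$ such that $\|\gamma''\|\le\Lambda(s)$ on $[s,s+1]$ and
$$\|j(\gamma(t)-\gamma(s))-\psi_\tau\|\le\Lambda(s)(t-s)\qquad(s<t\le s+1,\ \tau\in\{s,t\}).\tag{4.2}$$
Let $M=8\Lambda/c$. For a positive continuous nonincreasing function $\varepsilon$, define
$$h(s)=\exp\Big(-\int_0^sM\Big)\int_s^\infty\frac{e^{-\tau}\varepsilon(\tau)}{1+M(\tau)}\,d\tau,\qquad r(s)=\frac{c(s)h(s)}{12}.$$
Then $h$ decreases to zero, $h\le\varepsilon$, $|h'|\le\varepsilon$, and
$$h(t)\le h(s)e^{-M(s)(t-s)}\qquad(t\ge s).\tag{4.3}$$
Take $\varepsilon$ so small that, everywhere,
$$\Lambda h\le\frac c{4000},\qquad|h'|\le\frac18,\qquad|r'|\le\frac c{1000}.\tag{4.4}$$

*Step 2: the mapping.* Let $G$ consist of the pairs $(z,0)$ with $z\in F$ and the pairs $(\gamma(s),u)$ with
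$$\langle u,\psi_s\rangle=h(s),\qquad\|u-h(s)\gamma'(s)\|\le c(s)h(s).$$
A pair of the second kind satisfies $h(s)\le\|u\|\le2h(s)$ and
$$\langle u,j(z-\gamma(s))\rangle\ge c(s)h(s)\qquad\forall z\in F\cup\gamma((s,\infty)).\tag{4.5}$$
We claim that
$$\langle u'-u,j(z'-z)\rangle\le0\qquad\text{for }(z,u),(z',u')\in G,\ z\ne z'.\tag{4.6}$$
The claim is symmetric in the two pairs. It is trivial if both points lie in $F$, and it follows from (4.5) if exactly one does. So let $z=\gamma(s)$ and $z'=\gamma(t)$ with $s<t$. Put $\varphi=j(z'-z)$ and $\theta=2\Lambda(s)(t-s)$. If $\theta\le1/2$, then (4.2) and (4.3) give
$$\langle u',\varphi\rangle\le(1+\theta)h(t)\le(1+\theta)e^{-4\theta}h(s)\le(1-\theta)h(s)\le\langle u,\varphi\rangle.$$
If $\theta>1/2$, then (4.3) and (4.5) give
$$\langle u',\varphi\rangle\le2e^{-2/c(s)}h(s)\le c(s)h(s)\le\langle u,\varphi\rangle.$$
This proves (4.6). Consequently, for any two pairs in $G$,
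$$\|z'-z\|\le\|z'-z-(1-\lambda)(u'-u)\|\qquad(0\le\lambda\le1).$$
The case $\lambda=0$ shows that $T(z-u)=z$ defines a mapping on $\{z-u:(z,u)\in G\}$. The cases $0<\lambda<1$ are (1.1). The fixed point set of $T$ is $F$.

In Steps 3 and 4, the letters $c,h,r,\Lambda$ without an argument denote values at $s$.

*Step 3: points near the curve.* We claim that if $\|x-\gamma(s)\|\le2r$, then $Tx$ is defined and
$$Tx=\gamma(t)\ \text{ for some }t\in[s+h/2,\,s+2h],\qquad\|Tx-x\|\ge h/2.\tag{4.7}$$
For $t\in[s,s+2h]$, write $\gamma(t)-x=(t-s)\gamma'(t)+e_t$. By (4.4),
$$\|e_t\|\le2r+2\Lambda h^2\le3r\le h/4,\qquad h(t)\ge3h/4,\qquad r(t)\ge r/2.$$
The continuous function $t\mapsto\langle\gamma(t)-x,\psi_t\rangle-h(t)$ is therefore negative at $s$ and positive at $s+2h$. At a zero $t$ we have $|t-s-h(t)|\le3r$. Thus $t-s\ge h/2$ and
$$\|\gamma(t)-x-h(t)\gamma'(t)\|\le6r\le12r(t)=c(t)h(t).$$
So $(\gamma(t),\gamma(t)-x)\in G$, and (4.7) follows.

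*Step 4: the domain.* Choose nodes $0=t_1<t_2<\cdots\to\infty$ so finely that the piecewise affine interpolants $\tilde\gamma,\tilde r$ of $\gamma,r$ satisfy
$$\|\tilde\gamma-\gamma\|,\ |\tilde r-r|\le\frac r8,\qquad\|\tilde\gamma'-\gamma'\|,\ |\tilde r'-r'|\le\frac c{1000}$$
at every $s$, with derivatives taken away from the nodes. Say that $x$ is *at level $s$* if $\|x-\tilde\gamma(s)\|\le\tilde r(s)$. A point may have several levels. Let $C_k$ be the set of points at some level in $[t_k,t_{k+1}]$. This set is bounded, closed and convex, because $\tilde\gamma$ and $\tilde r$ are affine on that compact interval. A point at level $s$ is within $2r$ of $\gamma(s)$. Hence (4.7) applies to it, and it is not in $F$.

Let $x$ be at level $s$, let $t\in[s,s+4h]$, and let $\alpha\in[0,1]$. We claim that
$$(1-\alpha)x+\alpha\gamma(t)\ \text{ is at level }\ s'=s+\alpha(t-s).\tag{4.8}$$
On $[s,s+4h]$, the derivatives $\gamma'$ and $\tilde\gamma'$ differ from $\gamma'(s)$ by at most $c/1000$ and $2c/1000$, respectively. Hence
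$$B=\alpha(\gamma(t)-\gamma(s))-(\tilde\gamma(s')-\tilde\gamma(s))$$
has norm at most $12\alpha ch/1000\le\alpha r/4$. Also $\tilde r(s')\ge\tilde r(s)-8\alpha ch/1000\ge\tilde r(s)-\alpha r/8$. Now
$$(1-\alpha)x+\alpha\gamma(t)-\tilde\gamma(s')=(1-\alpha)(x-\tilde\gamma(s))+\alpha(\gamma(s)-\tilde\gamma(s))+B.$$
The norm of this vector is at most
$$(1-\alpha)\tilde r(s)+\tfrac38\alpha r\le\tilde r(s)-\tfrac12\alpha r\le\tilde r(s'),$$
which proves (4.8).

By (4.7) and (4.8), the point $y=\beta Tx+(1-\beta)x$ has a level in $[s,s+2h]$. The function $h$ decreases, while $\tau+h(\tau)/2$ increases. So (4.7) gives $Ty=\gamma(t')$ with $t'\in[s+h/2,s+4h]$. By (4.8) again,
$$\alpha Ty+(1-\alpha)x\ \text{ has a level in }\ [s+\alpha h/2,\ s+4h].\tag{4.9}$$
This proves (ii), and also that $T(C)\subset C$.

*Step 5: limits.* Every sequence in $C$ has a subsequence which lies in $F$, lies in a single $C_k$, or has levels tending to infinity. In the last case it is bounded and its weak cluster points lie in $W(\gamma)\subset F$, because $r(s)\to0$. By the Eberlein–Šmulian theorem, $C$ is weakly compact.

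If $u_n\in C\setminus F$ and $u_n-Tu_n\to0$, then (4.7) forces the levels of $u_n$ to tend to infinity. Since $F$ is weakly closed, $I-T$ is demiclosed at zero.

Finally, in the setting of (iii), (4.9) provides levels $s_n$ of $x_n$ with
$$\alpha_nh(s_n)/2\le s_{n+1}-s_n\le4h(s_n).$$
Since $\sum\alpha_n=\infty$, we get $s_n\to\infty$. Then $s_{n+1}-s_n\to0$ and $x_n-\gamma(s_n)\to0$. As $\gamma$ is $1$-Lipschitz, (iii) follows. ∎

We build the curve from independent random vectors. Write $\mathbb E$ for expectation. Let $Y_N$ take the value $1$ with probability $N/(N+1)$ and the value $-N$ with probability $1/(N+1)$, so that $\mathbb EY_N=0$.

**Lemma 4.2.** *Let $p>2$. There is a bounded real random variable $\xi$ with mean $m>0$ such that*
$$\mathbb E|\xi-y|^p=\mathbb E|\xi+y|^p\qquad\forall y\in A,$$
*where $A=\{-m,m\}$ if $p$ is an even integer, and $A=[-m,m]$ otherwise.*

**Proof.** Let $p$ be even. The function $\theta\mapsto\mathbb E|Y_2+\theta|^p$ has derivative $p(2-2^{p-1})/3<0$ at zero and tends to infinity. So $\mathbb E|Y_2+2m|^p=\mathbb E|Y_2|^p$ for some $m>0$. Take $\xi=Y_2+m$.

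Now suppose that $p$ is not an even integer. Choose an integer $n$ with $q=n-(p+1)/2>1$, and put
$$P(y)=\int_{-1}^1|x-y|^p(1-x^2)^q\,dx\qquad(|y|<1).$$
We show that $P$ is a polynomial; identities of this type are known for the fractional Laplacian [7]. Substitute $x=(u+y)/(1+uy)$ and integrate the binomial series term by term. With the beta value $B=\mathrm B(\frac{p+1}2,q+1)$, this gives
$$\begin{aligned}P(y)&=(1-y^2)^{n+\frac{p+1}2}\int_{-1}^1\frac{|u|^p(1-u^2)^q}{(1+uy)^{2n+1}}\,du\\&=B\,(1-y^2)^{n+\frac{p+1}2}\,{}_2F_1\big(n+\tfrac12,\tfrac{p+1}2;\tfrac12;y^2\big)\\&=B\;{}_2F_1\big(-n,-\tfrac p2;\tfrac12;y^2\big).\end{aligned}$$
The last step is Euler's transformation ${}_2F_1(a,b;c;z)=(1-z)^{c-a-b}\,{}_2F_1(c-a,c-b;c;z)$. Thus $P$ is a polynomial in $y^2$ of degree at most $n$. For $r\ge1$ and $|y|<1$, it follows that
$$\int_{\mathbb R}|x-y|^p(r-x^2)_+^q\,dx=r^nP(y/\sqrt r)$$
is a polynomial in $r$ of degree at most $n$. Therefore the even, compactly supported $C^1$ function
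$$f(x)=\sum_{k=0}^{n+1}(-1)^k\binom{n+1}k(1+k-x^2)_+^q$$
satisfies $\int|x-y|^pf(x)\,dx=0$ for $|y|<1$. Differentiating, we obtain
$$\int|x-y|^pf'(x)\,dx=0\qquad(|y|<1).\tag{4.10}$$
On the other hand, $\int f$ is a nonzero multiple of the $(n+1)$st difference of $r^{n-p/2}$ at $r=1$. The exponent is not an integer, so the $(n+1)$st derivative of this power never vanishes. Hence $\int f\ne0$.

For small $\kappa>0$, let the law of $\xi$ consist of the density $\kappa\max(f',0)$ together with an atom at zero carrying the remaining mass. Since $f'$ is odd, the laws of $\xi$ and $-\xi$ differ by $\kappa f'(x)\,dx$. By (4.10), the required identity holds for $|y|<1$. Moreover $2\mathbb E\xi=-\kappa\int f$, so $0<|\mathbb E\xi|<1$ for small $\kappa$. Replace $\xi$ by $-\xi$ if its mean is negative. ∎

From now on, $|\cdot|$ denotes the $\ell^p$ norm on $\mathbb R^4$, and $e_1=(1,0,0,0)$. Let $U$ be the isometric involution
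$$U(v_1,v_2,v_3,v_4)=(-v_1,v_3,v_2,-v_4).$$
The condition $p>4$ enters through the next lemma.

**Lemma 4.3.** *Let $p>4$, and let $m$ and $A$ be as in Lemma 4.2. There is a bounded random vector $X$ in $\mathbb R^4$ with $\mathbb EX=me_1$ such that*
$$\mathbb E|X-ye_1|^p=\mathbb E|UX-ye_1|^p\quad\forall y\in A,\qquad\mathbb E|X-UX'|^p=\mathbb E|X-X'|^p,$$
*where $X'$ is an independent copy of $X$.*

**Proof.** Let $\sigma=\pm1$ with equal probabilities, and put
$$X=(\xi,\ \kappa_1\sigma,\ 0,\ \kappa_2Y_N),\qquad\kappa_1,\kappa_2\ge0.$$
The mean is $me_1$, and the first identity follows from Lemma 4.2. For a real random variable $V$ with independent copy $V'$, let $\Delta(V)=\mathbb E|V+V'|^p-\mathbb E|V-V'|^p$. Then
$$\mathbb E|X-UX'|^p-\mathbb E|X-X'|^p=\Delta(\xi)+(2-2^{p-1})\kappa_1^p+\Delta(Y_N)\kappa_2^p.\tag{4.11}$$
As $N\to\infty$,
$$(N+1)^2\Delta(Y_N)=2^pN^2+(2N)^p+2N\big[(N-1)^p-(N+1)^p\big]=\big(2^p-4p+o(1)\big)N^p.$$
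Since $2^p>4p$ for $p>4$, we can fix $N$ with $\Delta(Y_N)>0$. The coefficients of $\kappa_1^p$ and $\kappa_2^p$ in (4.11) then have opposite signs. So $\kappa_1$ and $\kappa_2$ can be chosen to make (4.11) vanish. ∎

**Lemma 4.4.** *Let $p>4$. There is a bounded curve $\gamma$ in $L^p$, contracting toward a compact set $F\supset W(\gamma)$, such that $W(\gamma)$ has more than one point. If $p$ is not an even integer, $F$ can be taken convex.*

**Proof.** *Step 1: the curve.* Let $\Omega$ be a probability space whose $\sigma$-algebra is generated by the following independent variables:

- $\omega$, uniform on $[0,1]$;
- copies $X_0,X_1,\dots$ of the vector $X$ in Lemma 4.3;
- $\zeta_1,\zeta_2,\dots$, with a common density $\rho$ that is Lipschitz on $\mathbb R$ and supported in $[0,1]$.

We work in $L^p(\Omega;\ell^p_5)$. It is the $L^p$ space of a separable nonatomic finite measure, and hence is linearly isometric to $L^p[0,1]$.

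Put $Z_k=U^kX_k$. By Lemma 4.3, $\mathbb EZ_k=(-1)^kme_1$, and
$$\begin{gathered}\mathbb E|Z_k-ye_1|^p\ \text{ does not depend on }k,\text{ for each }y\in A,\\ \mathbb E|Z_k-Z_l|^p\ \text{ is the same for all }k\ne l.\end{gathered}\tag{4.12}$$
Let $\varepsilon\in(0,1)$, to be fixed below. For $k\ge1$, set
$$\eta_k=4^{-k},\qquad d_k=\varepsilon\eta_k^2e^{-pk},\qquad\tau_k=k+\omega+\eta_k\zeta_k,\qquad I_k=[\tau_k,\tau_k+d_k].$$
Then $I_k\subset[k+\omega,k+\omega+\frac12)$, so the gaps between these random intervals exceed $1/2$. Fix a smooth nondecreasing function $H$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\Gamma(t)=Z_0+\sum_{k\ge1}H\Big(\frac{t-\tau_k}{d_k}\Big)(Z_k-Z_{k-1}),\qquad\gamma(t)=(\Gamma(t),e^{-t}).$$
At each point of $\Omega$, $\Gamma$ moves along the segment from $Z_{k-1}$ to $Z_k$ during $I_k$, and it rests between these intervals. Only terms with $k\le t$ contribute. Thus $\gamma$ is bounded and $C^\infty$ in norm. Its last coordinate makes it injective.

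*Step 2: the cluster set.* For $t\ge2$, we have $\Gamma(t)=Z_{\lfloor t-\omega\rfloor}$ unless $t-\omega\in[k,k+\eta_k+d_k]$ for some $k$. The probability of this exception tends to zero as $t\to\infty$. The vectors
$$Z_{\lfloor t-\omega\rfloor}-(-1)^{\lfloor t-\omega\rfloor}me_1$$
are uniformly bounded. By independence, their pairing with any bounded function of finitely many generating variables is zero for large $t$. Such functions are dense in the dual space. Hence
$$\gamma(t)-w_t\rightharpoonup0,\qquad\text{where }w_t=\big((-1)^{\lfloor t-\omega\rfloor}me_1,\,0\big).$$
The map $t\mapsto w_t$ is norm continuous and $2$-periodic, and $w_1=-w_2\ne0$. So $W(\gamma)=\{w_t:0\le t\le2\}$ is compact and has more than one point.

Take $F=W(\gamma)$ if $p$ is an even integer, and $F=\overline{\operatorname{co}}\,W(\gamma)$ otherwise. In the second case, $F$ is compact by Mazur's theorem. In both cases every element of $F$ has the form $(y(\omega)e_1,0)$ with $y$ taking values in $A$. In particular, $\gamma$ avoids $F$.

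It remains to prove (4.1). For fixed $z\neq\gamma(s)$,
$$-\frac d{ds}\|z-\gamma(s)\|^p=p\,\|z-\gamma(s)\|^{p-1}\langle\gamma'(s),j(z-\gamma(s))\rangle.\tag{4.13}$$

*Step 3: nearby points.* Let $z=\gamma(t)$ with $0<t-s\le1/2$. At each point of $\Omega$, the interval $[s,t]$ meets at most one $I_k$. So $\Gamma'(s)$ and $\Gamma(t)-\Gamma(s)$ are nonnegative multiples of one vector, and $\frac d{ds}|\Gamma(t)-\Gamma(s)|^p\le0$. The left side of (4.13) is therefore at least the contribution of the last coordinate,
$$pe^{-s}(e^{-s}-e^{-t})^{p-1}.$$
For $s\le s_0$, this is at least a positive constant times $(t-s)^{p-1}$, while $\|z-\gamma(s)\|$ is at most a constant times $t-s$. This gives (4.1) for these points.

*Step 4: the other points.* Let $z=\gamma(t)$ with $t>s+1/2$, or let $z=(y(\omega)e_1,0)\in F$. Write $V$ for the first four coordinates of $z$. The last coordinate contributes at least $p(1-e^{-1/2})^{p-1}e^{-ps}$ to the left side of (4.13), and $\|z-\gamma(s)\|$ is uniformly bounded. So it suffices to prove
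$$\frac d{ds}\,\mathbb E|\Gamma(s)-V|^p\le K\varepsilon e^{-ps}\tag{4.14}$$
and then take $\varepsilon$ small. Here and below, $K$ denotes constants depending only on $p,X,H,\rho$.

If $z\in F$, put $V_k=V$. If $z=\gamma(t)$, put
$$V_k=Z_k+\sum_{l>k}H\Big(\frac{t-\tau_l}{d_l}\Big)(Z_l-Z_{l-1}).$$
In both cases $V_k$ is uniformly bounded and does not involve $\zeta_k$. Also $V_k=V$ on the event $\{s\in I_k\}$; when $z=\gamma(t)$, this is because $I_k$ then ends before $t$. Define
$$g_k(\theta)=|Z_{k-1}+H(\theta)(Z_k-Z_{k-1})-V_k|^p.$$
Then $|g_k'|\le K$, the derivative $g_k'$ vanishes outside $[0,1]$, and the left side of (4.14) equals $\sum_kD_k$, where
$$D_k=\mathbb E\Big[\frac1{d_k}\,g_k'\Big(\frac{s-\tau_k}{d_k}\Big)\Big].$$
Given all variables except $\zeta_k$, the time $\tau_k$ has density $\rho_k(u)=\eta_k^{-1}\rho((u-k-\omega)/\eta_k)$. This density is bounded by $K/\eta_k$ and has Lipschitz constant at most $K/\eta_k^2$. Integrating first in $\zeta_k$, we obtain
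$$D_k=\mathbb E\int_0^1g_k'(\theta)\rho_k(s-d_k\theta)\,d\theta\le\mathbb E\big[\rho_k(s)(g_k(1)-g_k(0))\big]+\frac{Kd_k}{\eta_k^2}.\tag{4.15}$$

Now condition on $\omega$ and all the $\zeta_l$. This fixes $\rho_k(s)\ge0$ and leaves the joint law of the $Z_l$ unchanged. Note that
$$g_k(1)-g_k(0)=|Z_k-V_k|^p-|Z_{k-1}-V_k|^p.$$
If $z\in F$, the conditional expectation of this difference is zero, by (4.12). If $z=\gamma(t)$ and $t\notin\bigcup_{l>k}I_l$, then $V_k=Z_l$ for an index $l\ge k$ determined by the conditioning. By (4.12), the conditional expectation is zero for $l>k$ and nonpositive for $l=k$. Since $\omega$ is uniform, the remaining event $\{t\in\bigcup_{l>k}I_l\}$ has probability at most $\sum_{l>k}d_l\le d_k$. It contributes at most $Kd_k/\eta_k$ to (4.15). Altogether,
$$D_k\le Kd_k/\eta_k^2=K\varepsilon e^{-pk}.$$
Finally, $D_k=0$ unless $s-2\le k\le s$. This proves (4.14). ∎

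Combining Lemmas 4.1 and 4.4, we obtain the counterexamples.

**Theorem 4.5.** *For every $4<p<\infty$, there are a weakly compact set $C\subset L^p$ and a firmly nonexpansive mapping $T:C\to C$ with the following properties.*

(i) *$F(T)$ is a nonempty compact proper subset of $C$, and (H1), (H2), (H4) hold with $S=I$.*

(ii) *For every $x_1\in C\setminus F(T)$ and all $\alpha_n,\beta_n\in[0,1]$ with $\sum\alpha_n=\infty$, the iterates*
$$x_{n+1}=\alpha_nT\big(\beta_nTx_n+(1-\beta_n)x_n\big)+(1-\alpha_n)x_n$$
*are well defined and do not converge weakly.*

(iii) *If $p$ is not an even integer, then $F(T)$ is convex and $C$ is a countable union of bounded closed convex sets.*

Theorems 3.2, 3.3 and 4.5 give the classification announced in the introduction.

**Corollary 4.6.** *Let $1<p<\infty$. Consider the following assertion about a set $C\subset L^p$: for all $\lambda$-firmly nonexpansive $T,S:C\to C$ and all $x_1\in C$, hypotheses (H1)–(H4) imply weak convergence of (1.2) to a common fixed point.*

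(i) *It holds for every set $C$, or equivalently for every weakly compact set $C$, if and only if $p\le4$.*

(ii) *It holds for every countable union $C$ of closed convex sets if and only if $p\le4$ or $p$ is an even integer.*

**Remark 4.7.** Theorem 4.5(ii) includes the Mann iterates ($\beta_n=0$) and the Picard iterates ($\alpha_n=1$, $\beta_n=0$). By Lemma 4.1, every weak cluster point of these sequences is a fixed point, and the distance to each fixed point is nonincreasing. Nevertheless, the weak cluster points fill a closed curve.
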